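# Discrepancy and the Mixing Time of Random Walks on Truncated Cubes with Bounded Weight Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study symmetric random walk on the $n$-dimensional cube truncated by $d$ knapsack constraints whose weights all lie in $[1,B]$. For $2\le B\le d$ and all large $n\ge d^d$, we show that the worst-case mixing time is $n^{\Theta(\sqrt{Bd})}$. Thus the exponent must grow with the number of hyperplanes even if no weight is more than twice another, and in that case its true order is $\sqrt d$. We also construct instances with at most $n$ hyperplanes and weights in $\{1,\frac32,2\}$ whose mixing time is $\exp(\Omega(\log^3 n))$. The examples are built from set systems of high discrepancy. The matching upper bound for $n\ge d^d$ comes from rounding the solution path of a random linear program.

## 1 Introduction

Given non-negative vectors $\mathbf a^1,\dots,\mathbf a^d\in\mathbf R^n$ and non-negative numbers $b^1,\dots,b^d$, let $\Omega$ be the family of sets $X\subseteq\{1,\dots,n\}$ such that

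$$a^j(X)\equiv\sum_{i\in X}a_i^j\le b^j\qquad\text{for }1\le j\le d .$$

These sets are the vertices of the cube $\{0,1\}^n$ that survive $d$ hyperplane cuts. They are also the feasible solutions of a $d$-dimensional 0-1 knapsack problem in which item $i$ has weight vector $a_i=(a_i^1,\dots,a_i^d)$. Let $G_\Omega$ be the subgraph of the cube induced by $\Omega$. One step of the *knapsack walk* on $G_\Omega$, from state $X$, is as follows:

1. with probability $\frac12$, stay at $X$;
2. otherwise choose an item $i$ uniformly at random, and move to $X\oplus\{i\}$ provided this set lies in $\Omega$.

Dyer et al. [5] proved a mildly exponential bound on the mixing time of this walk for fixed $d$. Morris and Sinclair [14] then proved a polynomial bound for every fixed $d$. Its degree grows faster than exponentially in $d$. They also gave an example with mixing time $n^{\Omega(d)}$.

That example relies on very unequal weights: a single heavy item shuts out all the light ones. It therefore leaves open the setting with which [14] begins, the *bounded ratio* case, where every $a_i^j$ lies in $[1,B]$. Here removing any $\lceil B\rceil$ items makes room for any other item, in all constraints at once. One might hope for a mixing time bound whose degree depends on $B$ alone.

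In this paper we show that there is no such bound, and we determine how much a bounded ratio does help. Let $T(n,d,B)$ be the largest mixing time over instances with $n$ items, at most $d$ constraints, and weights in $[1,B]$. We prove (Theorem 6.2) that

$$T(n,d,B)=n^{\Theta(\sqrt{Bd})}\qquad\text{for }2\le B\le d\text{ and large }n\ge d^d. \tag{1}$$

All implied constants in this paper are absolute. So the exponent is of order $\sqrt d$ when $B=2$, and it reaches order $d$ only when $B$ does.

Our examples continue to work when the number of hyperplanes is much larger (Theorem 3.3). In particular,

$$T(n,n,B)\ge\exp\big(\Omega(B\log^3n)\big)\qquad\text{for }2\le B\le\sqrt n\text{ and large }n. \tag{2}$$

We do not prove a matching upper bound in this range. We know of no earlier lower bound for fixed $B$ whose exponent grows with $d$, and of no earlier upper bound whose exponent is sublinear in $d$. Bounds for walks on general monotone subsets of the cube [3, 8, 2] depend on the density of the subset, which is exponentially small in our examples. Dyer's dynamic programming sampler [4] handles fixed $d$ without using the walk.

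The examples exploit discrepancy. The knapsack can be filled exactly in two very different ways. A fractional mixture of the two fillings is feasible, but an integral mixture of the same size overloads some constraint. To pass from one filling to the other, the walk must first shed about $\sqrt{Bd}$ items, and each shed item costs a factor of roughly $n$ in the number of states.

For the upper bound we use multicommodity flow and the encoding of a state by its complement, as in [14]. Two further ingredients are needed. The first is a rounding theorem that loses only $O(\sqrt{Bd})$ items. It builds on the partial colouring method of Beck [1] and Spencer [16] and the bit-by-bit rounding of Lovász, Spencer and Vesztergombi [12]. Discrepancy has been used in related ways to round packings [6] and to halve solutions of integer programs [10].

The second ingredient replaces the balanced almost uniform permutations of [14]. Keeping a path balanced in $d$ directions can concentrate it by a factor of order $n^{d/2}$, which we cannot afford. We construct paths for which this factor cancels when we sum over the endpoints. They are traced by the optimum of a linear program with a random objective. This program is a variant of the regression rank score program of Gutenbrunner and Jurečková [9], and the formula we use for the law of its optimal basis goes back to Koenker and Bassett [11].

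Section 2 collects the facts we need about mixing times, and section 3 gives the examples. Section 4 treats rounding, section 5 constructs the fractional paths, and section 6 assembles the flow. Several technical lemmas are proved in the Appendix.

## 2 The mixing time, separators and flows

Consider a Markov chain on $\Omega$ with uniform stationary distribution. Its *mixing time* $\tau_{\rm mix}$ is the least number of steps after which, from every initial state, the variation distance from uniform is at most $\frac14$. Our lower bounds use the following standard observation.

**Lemma 2.1** *Suppose $\Omega$ is partitioned into $\Omega_0,M,\Omega_1$, and the chain never moves directly between $\Omega_0$ and $\Omega_1$. Then $\tau_{\rm mix}\ge\min\{|\Omega_0|,|\Omega_1|\}/(4|M|)$.*

**Proof:** Say $|\Omega_0|\le|\Omega_1|$, and start the chain uniformly on $\Omega_0$. At any given time it lies in $M$ with probability at most $|M|/|\Omega_0|$. By time $\tau_{\rm mix}$ it has left $\Omega_0$, and hence visited $M$, with probability at least $\frac14$. $\square$

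A *flow* $f$ sends one unit from $X$ to $Y$ along paths of $G_\Omega$, for every ordered pair $X,Y\in\Omega$. Let $\mathcal C(f)$ be the largest total flow on an edge, divided by $|\Omega|$.

**Lemma 2.2** *For every flow $f$, the knapsack walk satisfies $\tau_{\rm mix}=O(n^3\mathcal C(f)^2)$.*

**Proof:** A set $A$ with $|A|\le|\Omega|/2$ emits at least $|A||\Omega|/2$ units of flow, so it has at least $|A|/(2\mathcal C(f))$ boundary edges. The conductance $\Phi$ is therefore at least $1/(4n\mathcal C(f))$. By Sinclair and Jerrum [15], a symmetric chain with holding probabilities at least $\frac12$ has $\tau_{\rm mix}=O(\Phi^{-2}\log(2|\Omega|))$. $\square$

## 3 Slowly mixing examples

### 3.1 A set system

We need a small family of sets that detects an upward deviation in every sparse integer vector. Write $z(Q)=\sum_{i\in Q}z_i$.

**Lemma 3.1** *Let $t,\ell$ be integers with $1\le\ell\le t/2$. There is a family $\mathcal Q$ of at most $7t\cdot11^\ell$ subsets of $\{1,\dots,2t\}$, each of size $t$, with the following property. For every non-negative integer vector $z\in\mathbf Z^{2t}$ whose sum $u$ lies in $[t/2,t]$, some $Q\in\mathcal Q$ satisfies*

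$$z(Q)\ge\frac u2+\frac{\sqrt{t\ell}}{24}. \tag{3}$$

**Proof:** Fix $z$. Generate a uniform $t$-subset $Q$ by pairing the $2t$ indices at random and then choosing one index from each pair. Let $\delta_1\ge\dots\ge\delta_t$ be the absolute differences of $z$ within the pairs. Then

$$z(Q)=\frac u2+\frac12\sum_p\varepsilon_p\delta_p,$$

where the $\varepsilon_p$ are independent uniform signs.

At least $t$ entries of $z$ vanish, so each non-zero entry is paired with a zero with probability at least $\frac12$. Thus $\sum_p\delta_p$ has mean at least $u/2$. It never exceeds $u$, so it is at least $u/4$ with probability at least $\frac13$. Fix such a pairing.

Suppose first that $\delta_1+\dots+\delta_\ell\ge u/8$. With probability at least $2^{-\ell-1}$, the first $\ell$ signs are positive and the remaining terms have non-negative sum. Then $z(Q)-u/2\ge u/16\ge\sqrt{u\ell}/16$.

Otherwise $\sum_{p>\ell}\delta_p\ge u/8$, and we use a grouping argument in the style of [13]. Divide the indices $p$ into residue classes modulo $\ell$. Since the $\delta_p$ are non-increasing, each class has $\sum\delta_p\ge u/(8\ell)$. Since they are integers, each class also has $\sum\delta_p^2\ge u/(8\ell)$. The fourth moment of a random signed sum is at most three times the square of its variance. So, by the Paley–Zygmund inequality and symmetry, the signed sum of a class is at least $\frac12\sqrt{u/(8\ell)}$ with probability at least $\frac3{32}>\frac1{11}$. If this happens in every class, then again $z(Q)-u/2\ge\sqrt{u\ell}/16$.

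As $u\ge t/2$, inequality (3) holds with probability at least $\frac13 11^{-\ell}$. There are at most $\binom{3t}t\le8^t$ vectors $z$. A family of $7t\cdot11^\ell$ independent samples therefore fails for some $z$ with probability at most $8^te^{-7t/3}<1$. $\square$

### 3.2 The construction

**Lemma 3.2** *Let $q,t,\ell$ be positive integers with $\ell\le t/2$ and $4qt\le n$. Put*

$$k=2qt,\qquad N=\lfloor n/(2k)\rfloor,\qquad r=q\sqrt{t\ell}/36 .$$

*There is an instance with $n$ items, at most $7qt\cdot11^\ell$ constraints, and weights in $\{1,\frac32,q+1\}$, for which*

$$\tau_{\rm mix}\ge\tfrac14N^re^{-4k}.$$

*This bound holds for every chain on $\Omega$ that has uniform stationary distribution and changes at most $k/4$ items per step, and in particular for the knapsack walk.*

**Proof:** Take $k$ *types*, arranged in $q$ blocks of $2t$, and create $N$ items of each type. Call the remaining $n-kN\ge kN$ items *plain*. Place a copy of the family $\mathcal Q$ on each block. For each set $Q$ in each copy, impose a constraint with capacity $\frac32k$ and the following weights:

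- $q+1$ for items whose type lies in $Q$;
- $1$ for all other typed items;
- $\frac32$ for plain items.

Let $p(X)$ be the number of typed items in $X$. Partition $\Omega$ into $\Omega_0$, $M$ and $\Omega_1$ according as $p(X)<k/4$, $\;k/4\le p(X)\le k/2$, or $p(X)>k/2$. The chain cannot move directly between $\Omega_0$ and $\Omega_1$.

Any $k$ plain items form a feasible set, so $|\Omega_0|\ge\binom{kN}k\ge N^k$. A set with one item of each type has weight $k+qt=\frac32k$ in every constraint, so $|\Omega_1|\ge N^k$.

Now let $X\in M$ and $p=p(X)$. Some block contains at least $u=\lceil p/q\rceil$ items of $X$, and $u\in[t/2,t]$. Apply Lemma 3.1 to the type counts of $u$ of these items. In the resulting constraint, $X$ has weight at least

$$\tfrac32(|X|-p)+p+q\Big(\frac p{2q}+\frac{\sqrt{t\ell}}{24}\Big)=\tfrac32(|X|+r).$$

Hence $|X|\le k-r$. Since $N\ge n/(4k)$, it follows that

$$|M|\le\sum_{i\le k-r}\binom ni\le N^{k-r}\Big(1+\frac1N\Big)^n\le N^{k-r}e^{4k}.$$

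Lemma 2.1 completes the proof. $\square$

It remains to choose the parameters.

**Theorem 3.3** *There are absolute constants $c>0$ and $n_0$ such that, whenever $n\ge n_0$, $\;2\le B\le d\le n$ and $B\le\sqrt n$,*

$$\ln T(n,d,B)\ \ge\ \begin{cases}c\sqrt{Bd}\,\ln n&\text{if }d\le B\ln^2n;\\[4pt] c\,B\ln^2n\cdot\ln\dfrac{ed}{B\ln^2n}&\text{if }d\ge B\ln^2n.\end{cases}$$

**Proof:** If $d<154$, use the untruncated cube, whose mixing time is at least $n/2$. Otherwise let $q=\min\{\lfloor B\rfloor-1,\lfloor d/154\rfloor\}$ and $A=d/(7q)$. Then $q=\Theta(B)$ and $A\ge22$. Put $\eta=10^{-8}$, and suppose $t,\ell$ satisfy

$$t\cdot11^\ell\le A,\qquad 2\ell\le t\le\eta\ell\ln^2n. \tag{4}$$

The instance of Lemma 3.2 then has at most $d$ constraints and weights in $[1,B]$. Also $qt\le\sqrt n\ln^3n$, so $N\ge n^{1/4}$ for large $n$. The upper bound on $t$ in (4) now gives $r\ln N\ge16k$. Therefore

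$$\ln\tau_{\rm mix}\ge\tfrac12r\ln N=\Omega\big(B\sqrt{t\ell}\,\ln n\big).$$

If $A\le22\eta\ln^2n$, take $\ell=1$ and $t=\min\{\lfloor A/11\rfloor,\lfloor\eta\ln^2n\rfloor\}=\Theta(d/B)$. This gives $\ln\tau_{\rm mix}=\Omega(\sqrt{Bd}\ln n)$.

Otherwise take $\ell=\lfloor\log_{22}(A/(\eta\ln^2n))\rfloor$ and $t=\lfloor\eta\ell\ln^2n\rfloor$. Here (4) holds because $\ell\,11^\ell\le22^\ell$, and we get $\ln\tau_{\rm mix}=\Omega(B\ell\ln^2n)$.

The switch between these choices occurs at $d=\Theta(B\ln^2n)$, where the two bounds in the theorem agree up to a constant factor. $\square$

Setting $d=n$ gives (2). For $B=2$ we have $q=1$, and the weights are $1,\frac32,2$.

**Remark:** Exchanging several items at once does not remove the bottleneck. For $154\le d\le B\ln^2n$ the proof has $k=\Theta(d)$. The bound then applies to every chain with uniform stationary distribution that changes at most a small constant times $d$ items per step.

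## 4 Rounding with few discarded items

From now on we consider an arbitrary instance with weights in $[1,B]$, where $2\le B\le d$, and we set

$$s=\sqrt{Bd}.$$

Our aim in this section is to show that $O(s)$ discarded items, the number lost in the examples, always suffice for rounding. We start with a lemma that trades discarded items against imbalance.

**Lemma 4.1** *Let $|F|=k\le2d$, let $\gamma=(k/2d)^{1/4}$, and let $\kappa\ge1$. Given at most $2d$ vectors $\alpha^j\in[0,1]^F$, there is a partition $F=F^+\cup F^-\cup R$ with*

$$|R|\le C_0\gamma d/\kappa,\qquad\alpha^j(F^\pm)\le\tfrac12\alpha^j(F)+C_0\gamma\kappa\quad\text{for all }j,$$

*where $C_0$ is an absolute constant.*

**Proof:** We assign the items in rounds, and describe the first round. Assume $k\ge1$ and put $\theta=1/(\kappa\gamma^3)$. If $\theta\ge1$, then $k=2d\gamma^4\le2\gamma d/\kappa$, and we put all of $F$ into $R$.

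Otherwise $\gamma\kappa\ge1$ and $\kappa/\gamma\le(\gamma\kappa)^2$, so the number $h=16\ln(e\kappa/\gamma)$ is $O(\gamma\kappa)$. A sampling argument (Lemma A.1.2) gives $R_0\subseteq F$ with

$$|R_0|\le4\theta k+12de^{-h/16}=O(\gamma d/\kappa),\qquad\alpha^j(R_0)\ge\theta\alpha^j(F)-h .$$

If $|R_0|\ge k/2$, we again put all of $F$ into $R$.

If not, apply partial colouring (Lemma A.1.1) to $F-R_0$. This gives $\chi\in\{-1,0,1\}^{F-R_0}$, with at least a quarter of its entries non-zero, such that

$$|\alpha^j\cdot\chi|\le\lambda\sqrt{\alpha^j(F)}\le\theta\alpha^j(F)+\frac{\lambda^2}{4\theta},\qquad\lambda^2=O(\ln(2/\gamma)).$$

Note that $\lambda^2/\theta=O(\gamma\kappa)$. Put $R_0$ into $R$, and put the items with $\chi_i=\pm1$ into $F^\pm$. The set $F'$ of remaining items has $|F'|\le\frac34k$, and

$$\alpha^j(\{\chi=\pm1\})+\tfrac12\alpha^j(F')=\tfrac12\big(\alpha^j(F)-\alpha^j(R_0)\pm\alpha^j\cdot\chi\big)\le\tfrac12\alpha^j(F)+O(\gamma\kappa).$$

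Repeat on $F'$. The values of $\gamma$ decrease geometrically, so the errors from all rounds add up to the stated bounds. $\square$

Now fix disjoint sets of items $K$ and $S$, with $K\in\Omega$. In the application these are the intersection and the symmetric difference of two states.

**Definition 4.2** *A* split *is a point $x\in[0,1]^S$; we identify integral splits with subsets of $S$. Its two* loads *are*

$$a(K)+\sum_{i\in S}x_ia_i\qquad\text{and}\qquad a(K)+\sum_{i\in S}(1-x_i)a_i .$$

*It has* excess *at most $y$ if both loads are at most $b^j+y$ in every coordinate $j$. To* discard *a subset of $S$ is to omit its items from both sums. An integral split is $r$-*feasible *if it has excess at most $0$ after discarding at most $r$ items.*

All weights are at least $1$. So if an integral split has excess at most $y\ge0$ after discarding $R$, then it is $(|R|+2\lceil y\rceil)$-feasible: discard $\lceil y\rceil$ further items from each side, or the whole side if it has fewer.

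**Lemma 4.3** *(i) Let $x$ be a split with excess at most $2s$ and at most $d+1$ fractional coordinates. Rounding those coordinates suitably gives an $O(s)$-feasible integral split.*

*(ii) Let $Z,Z'$ be $r$-feasible splits with $|Z\oplus Z'|\le d+1$. They are joined by a path of $(2r+O(s))$-feasible splits along edges of the face of $[0,1]^S$ that they span.*

**Proof:** (i) Perturb the fractional coordinates to multiples of $2^{-l_0}$, with $l_0$ so large that the excess grows by at most $1$. For $l=l_0,\dots,1$ in turn, let $F$ be the set of undiscarded coordinates that are odd multiples of $2^{-l}$. Apply Lemma 4.1 to $F$ with the vectors $\mathbf a^j/B$ and $\kappa=2^{l/2}\sqrt{d/B}$. Add $2^{-l}$ on $F^+$, subtract it on $F^-$, and discard $R$.

This step discards $O(2^{-l/2}s)$ items. Every coordinate in $F$ lay in $[2^{-l},1-2^{-l}]$, so the first load grows by at most

$$2^{-l}\big(a^j(F^+)-a^j(F^-)-a^j(R)\big)=2^{-l}\big(2a^j(F^+)-a^j(F)\big)=O(2^{-l/2}s).$$

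The same holds for the second load. Summing over $l$, and rounding the discarded coordinates arbitrarily, proves (i).

(ii) We prove the following claim by induction on $k\le d+1$, where $\gamma=(k/2d)^{1/4}$. Suppose $Z,Z'$ both have excess at most $y$ after discarding a common set $R$, and $F=(Z\oplus Z')-R$ has size $k$. Then they are joined by a path in their face on which every vertex has excess at most $y+12C_0\gamma s$, after discarding $R$ and at most $12C_0\gamma s$ further items. Part (ii) follows on taking $y=0$ and $|R|\le2r$.

If $k\le12C_0\gamma s$, discard $F$ and take any path in the face. Otherwise apply Lemma 4.1 to $F$ with $\kappa=\sqrt{d/B}$, using the vectors $\mathbf a^j/B$ and the indicators of $F\cap Z$ and $F\cap Z'$. We obtain a partition $F^+,F^-,R'$ with $|R'|\le C_0\gamma s$. Let $Z''=(Z-F)\cup F^+$.

After discarding $R\cup R'$, each load of $Z''$ exceeds the average of the corresponding original loads of $Z$ and $Z'$ by at most $C_0\gamma s$. Outside $R\cup R'$, the number of items on which $Z''$ differs from $Z$ is

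$$|F^+\cap Z'|+|F^-\cap Z|\le k/2+2C_0\gamma\kappa\le2k/3,$$

and likewise for $Z'$. Apply the induction hypothesis to $(Z,Z'')$ and to $(Z'',Z')$. Since $1+12(2/3)^{1/4}\le12$, the claim follows. $\square$

## 5 Random fractional paths

Assume from now on that $n\ge d^d$. We write $f\lesssim g$ to mean $f\le n^{O(1)}g$ with an absolute exponent. In particular, $\lesssim$ absorbs any factor $d^{O(d)}$.

Keep $K$ and $S$ fixed, with $m=|S|\ge2$. Let $\mathcal F$ be the set of $0$-feasible splits, which we assume is non-empty. It is closed under complementation in $S$.

**Theorem 5.1** *Let $2\le B\le d$ and $n\ge d^d$. For each $X\in\mathcal F$ there is a random polygonal path in $[0,1]^S$ from $X$ to $S-X$, each of whose segments lies in a designated face of dimension at most $d+1$, such that:*

*(i) every point of the path has excess at most $2s$;*

*(ii) for every $Z\subseteq S$,*

$$\sum_{X\in\mathcal F}\Pr[Z\text{ lies in a designated face of the path from }X]\le n^{O(s)}.$$

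The proof occupies the rest of this section.

### 5.1 The construction

The following quantities do not depend on $X$. Let $w_i=a_i/s$, so that $w_i\in[0,\beta]^d$ with $\beta=s/d\le1$. Put

$$\Gamma=\sum_{i\in S}w_iw_i^T,\qquad\delta_t=\sqrt{\det(I+t\Gamma)},\qquad c_j=1+\frac{2b^j-2a^j(K)-a^j(S)}s\ge1,$$

and let $D=\mathrm{diag}(c_1,\dots,c_d)$.

Now fix $X\in\mathcal F$. Let $\sigma_i=-1$ for $i\in X$ and $\sigma_i=+1$ for $i\in S-X$. Define

$$y_X=\sum_{i\in S}\sigma_iw_i,\qquad v_i=\sigma_iw_i-\frac{y_X}m,\qquad\Gamma_X=\sum_{i\in S}v_iv_i^T=\Gamma-\frac{y_Xy_X^T}m .$$

Then $\sum_iv_i=0$ and $\|v_i\|_\infty\le2$. Both loads of $X$ are within capacity, so $|y_X^j|\le c_j$. The determinant formula for a rank one perturbation gives

$$\det(I+t\Gamma_X)\le\delta_t^2\le(1+md)\det(I+t\Gamma_X)\qquad(0\le t\le1). \tag{5}$$

We describe a split by its *progress vector* $x\in[0,1]^S$, whose $i$th entry is its distance from $X$ in coordinate $i$. If $\sum_ix_i=\tau m$, then the loads equal their linear interpolation at time $\tau$ between $X$ and $S-X$, plus or minus $s\sum_ix_iv_i$.

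Add a set $V$ of $d$ *dummy* items, one for each constraint, and let $J=S\cup V$. Let $M$ be the $(d+1)\times J$ matrix with column $(1,v_i)$ for $i\in S$ and column $(0,2e_j)$ for the $j$th dummy. It has rank $d+1$. Let $(g_i)_{i\in J}$ be independent logistic variables, so that $\Pr[g_i<h]=1/(1+e^{-h})$. For $y\in M[0,1]^J$, consider the program

$$\text{minimize }\ g\cdot x\quad\text{subject to}\quad Mx=y,\ \ x\in[0,1]^J. \tag{6}$$

A *basis* is a set $H$ of $d+1$ linearly independent columns. For $U\subseteq J-H$, the *face* $(H,U)$ consists of the points of $[0,1]^J$ that equal $1$ on $U$ and $0$ outside $H\cup U$.

Each basis determines a unique vector $h=M^T(h_0,\lambda)$ that agrees with $g$ on $H$. We call $\lambda\in\mathbf R^d$ its *multiplier*. Almost surely $g_i\ne h_i$ for all $i\notin H$. We then say that the face $(H,U)$ with $U=\{i\notin H:g_i<h_i\}$ is *selected*.

Write $g\cdot x=h\cdot x+(g-h)\cdot x$. The first term is determined by $Mx$, and the second is minimized over the cube exactly on the selected face. So each point $x$ of a selected face is the unique solution of (6) for $y=Mx$. Conversely, (6) has an optimal basis whenever it is feasible. Hence its solution is a continuous, piecewise affine function of $y$ that always lies in a selected face.

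We now choose a path for $y$. Let $G=I+\Gamma_X$. Independently of each other and of $g$, take $u$ uniform in $[-\frac14,\frac14]^d$ and $z$ uniform in the ellipsoid

$$E_X=\{z:\ z^T(D^{-2}+G^{-1})z\le25^{-2}\}.$$

With $\rho(\tau)=\min\{\tau,\frac14,1-\tau\}$, put

$$y(\tau)=\big(\tau m,\ \mathbf 1+u+\rho(\tau)z\big),\qquad\tfrac1{2m}\le\tau\le1-\tfrac1{2m}.$$

The detour $z$ keeps the paths for different $X$ from crowding together at time $\frac12$.

To check that (6) is feasible along this path, put $\zeta_i=v_i^TG^{-1}z$. Then

$$\sum_i\zeta_i=0,\qquad z=\sum_i\zeta_iv_i+G^{-1}z,\qquad\|\zeta\|_2^2+\|G^{-1}z\|_2^2=z^TG^{-1}z\le25^{-2}.$$

So $y(\tau)=M\bar x$ for the point $\bar x\in[0,1]^J$ given by

$$\bar x_i=\tau+\rho(\tau)\zeta_i\ \ (i\in S),\qquad\bar x_V=\tfrac12(\mathbf 1+u'),\qquad u'=u+\rho(\tau)G^{-1}z. \tag{7}$$

Note that $\|u'\|_\infty\le\frac12$.

Our path is the solution of (6) along $y(\tau)$, with the dummy coordinates dropped. Its designated faces are the projections of the selected faces it runs through. At $\tau=\frac1{2m}$ the coordinates in $S$ sum to $\frac12$, so none equals $1$, and the projected face contains the zero progress vector. We join the path to $X$ by a segment in that face, and treat the other end in the same way.

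Along the path, $|\sum_{i\in S}x_iv_i^j|\le\rho(\tau)c_j+\frac54$. The interpolated loads are below capacity by at least $s\rho(\tau)(c_j-1)$. So the excess is at most $2s$, and by convexity this also holds on the two end segments. This proves (i).

Finally, replacing $X$ by $S-X$, and $g_i$ by $-g_i$ for $i\in S$, reverses the path and preserves the multipliers. It therefore suffices to analyze the times $\tau\le\frac12$.

### 5.2 The probability of using a face

Divide $[\frac1{2m},\frac12]$ into fewer than $24m$ *windows* $[t,t+\frac1{48m}]$. The function $\rho$ is affine on each of them. Fix a window, with left endpoint $t$.

Say that a face is *hit* if its image under $M$ contains $y(\tau)$ for some $\tau$ in the window. Being hit depends only on $(u,z)$, and being selected depends only on $g$, so the two events are independent.

Since $\|z\|_2^2\le1+dm$, we have $\|z\|_1/m=O(d)$. If $(H,U)$ is hit, it follows that in every coordinate

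$$\sum_{i\in U\cap S}\sigma_iw_i=t\,y_X+\rho(t)z+O(d). \tag{8}$$

On the window, $y(\tau)$ moves in the direction $(1,\omega)$, where $\omega=z/m$ if $t<\frac14$ and $\omega=0$ otherwise. Project along this direction by $P(y_0,y')=y'-y_0\omega$. Lemma A.2.1 provides numbers $\Delta_H$, independent of $X$, with two properties. First, both $|\det M_H|$ and the volume of $PM_H[0,1]^H$ are $\lesssim\Delta_H$. Second, for all $\pi\in[0,1]^S$,

$$\sum_H\Delta_H^2\prod_{i\in H\cap S}\pi_i\ \lesssim\ \det\Big(I+\sum_{i\in S}\pi_iw_iw_i^T\Big), \tag{9}$$

where the sum is over all $(d+1)$-subsets of $J$.

A hit requires $Py(t)$ to lie in the projected image of the face. Using the randomness of $u$ for the first bound and that of $z$ for the second, we get

$$\Pr[\text{hit}\mid z]\lesssim\Delta_H,\qquad\text{and}\qquad\Pr[\text{hit}]\lesssim\frac{\Delta_H}{\mathrm{vol}\,E_X}\quad\text{if }t\ge\tfrac14. \tag{10}$$

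We turn to selection. Put $p_i=1/(1+e^{-h_i})$, and change variables from $g_H$ to $(h_0,\lambda)$. The probability that $(H,U)$ is selected with its multiplier in a set $A$ is

$$|\det M_H|\int_{\mathbf R\times A}\ \prod_{i\in U}p_i\prod_{i\notin H\cup U}(1-p_i)\prod_{i\in H}p_i(1-p_i)\ dh_0\,d\lambda. \tag{11}$$

We compare the integrand with a product measure. Let $t_i=t$ for $i\in S$ and $t_i=\frac12$ for $i\in V$, and define

$$\mu_t(H,U)=\prod_{i\in U}t_i\prod_{i\notin H\cup U}(1-t_i),\qquad\eta_i=h_i-\ln\frac{t_i}{1-t_i},$$

$$\Lambda_t(\eta)=\ln(1-t+te^\eta)-t\eta,\qquad\Psi=\sum_{i\in S}\Lambda_t(\eta_i)+\|\lambda\|_1 .$$

The function $\Psi$ of $(h_0,\lambda)$ is non-negative and does not depend on the face.

**Lemma 5.2** *If $(H,U)$ is hit for at least one value of $(u,z)$, then the integrand in (11) is everywhere at most*

$$2^{d+1}\mu_t(H,U)\,e^{-\Psi/2}\prod_{i\in H\cap S}\max\{p_i,t\}.$$

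**Proof:** Choose $x$ in the face with $Mx=y(\tau)=M\bar x$, where $\bar x$ is as in (7). The integrand divided by $\mu_t(H,U)$ equals

$$\exp\Big(\sum_{i\in J}\big[(x_i-t_i)\eta_i-\Lambda_{t_i}(\eta_i)\big]\Big)\prod_{i\in H}p_i^{1-x_i}t_i^{x_i}(1-p_i)^{x_i}(1-t_i)^{1-x_i}.$$

The product over $H$ is at most $\prod_{i\in H\cap S}\max\{p_i,t\}$. The vector $\eta$ lies in the row space of $M$, so we may replace $x$ by $\bar x$ in the exponent. This is the reason for using the logistic distribution.

For $i\in S$ write $\bar x_i=t(1+\xi_i)$. We have $0\le\tau-t\le\frac1{48m}\le\frac t{24}$ and $\|\zeta\|_2\le\frac1{25}$. Hence $\|\xi\|_\infty\le\frac1{12}$ and $t\|\xi\|_2^2\le\frac1{100}$. By Lemma A.2.2(i), the items of $S$ contribute at most $\frac3{100}-\frac12\sum_{i\in S}\Lambda_t(\eta_i)$ to the exponent. The $j$th dummy contributes

$$u_j'\lambda_j-\ln\cosh\lambda_j\le\ln2-\tfrac12|\lambda_j|.$$

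Adding these bounds proves the lemma. $\square$

We need three more estimates from the Appendix. Lemma A.2.2 gives

$$\max\{p_i,t\}\le e\big(t+\Lambda_t(\eta_i)\big)\quad(i\in S), \tag{12}$$

$$\int_{\mathbf R^{d+1}}(1+\Psi)^{d+1}e^{-\Psi/4}\,dh_0\,d\lambda\ \lesssim\ \delta_t^{-1}. \tag{13}$$

Next let $\varepsilon_i$ be independent Bernoulli($t$) variables, and attach arbitrary fixed signs to the $w_i$. Lemma A.2.3 shows that, for a box with any centre,

$$\Pr\Big[\sum_{i\in S}\pm\,\varepsilon_iw_i\in\text{box}\Big]\lesssim\begin{cases}\delta_t^{-1}&\text{if its sides are }O(d);\\[3pt]\det D\big/\sqrt{\det(D^2+t\Gamma)}&\text{if its sides are }O(dc_j).\end{cases} \tag{14}$$

The same bounds hold if the items of $H$ are left out of the sum, since they change it by only $O(d)$.

### 5.3 The multipliers are small

**Lemma 5.3** *There is $L=O(\ln n)$ such that, with probability at least $\frac12$, every selected face that is hit anywhere along the path has $\|\lambda\|_1\le L$.*

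**Proof:** Fix $z$ and a window. We bound the expected number of selected faces that are hit and have $\|\lambda\|_1>L$. For each $H$, the sum of $\mu_t(H,U)$ over those $U$ satisfying (8) is $\lesssim\delta_t^{-1}$, by (14). So by (10), (11) and Lemma 5.2, the expected number is

$$\lesssim\ \delta_t^{-1}\int_{\|\lambda\|_1>L}e^{-\Psi/2}\sum_H\Delta_H^2\prod_{i\in H\cap S}\max\{p_i,t\}\ dh_0\,d\lambda .$$

By (12), $\sum_{i\in S}\max\{p_i,t\}w_iw_i^T\preceq e(t\Gamma+d\Psi I)$. Thus (9) shows that the sum over $H$ is $\lesssim(1+\Psi)^d\delta_t^2$.

On the region of integration $\Psi>L$, so by (13) the whole expression is $\lesssim e^{-L/4}$. Sum over the windows in both halves of the path, and take $L$ to be a large enough absolute multiple of $\ln n$. $\square$

We condition the path on the event in Lemma 5.3. This at most doubles any probability.

### 5.4 Summing over the endpoints

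We now prove part (ii) of Theorem 5.1. Fix $Z$, a window, and a $(d+1)$-set $H$. We consider those $X\in\mathcal F$ for which $H$ is a basis. The projection of the face $(H,U)$ contains $Z$ only if

$$U\cap S=(X\oplus Z)-H.$$

At a cost of a factor $2^d$ we may also fix $U\cap V$. Then $U=U_X$ is determined by $X$.

When $\|\lambda\|_1\le L$, any two of the $h_i$ with $i\in S$ differ by at most $2\beta L$. Each $p_i$ with $i\in S$ is then at most $e^{2\beta L}$ times the average of these $p_i$. By (12) and $1/m\le2t$,

$$\max\{p_i,t\}\le e^{2\beta L+1}\,t\,(1+2\Psi).$$

At most $d+1$ such factors occur in Lemma 5.2, and $e^{2\beta L(d+1)}=n^{O(s)}$ because $\beta d=s$. So (11) and (13) give

$$\Pr[(H,U_X)\text{ is hit, and selected with }\|\lambda\|_1\le L]\ \le\ n^{O(s)}\,\frac{\Delta_H\,t^{|H\cap S|}}{\delta_t}\,\mu_t(H,U_X)\Pr[\text{hit}]. \tag{15}$$

We claim that

$$\sum_X\mu_t(H,U_X)\Pr[\text{hit}]\ \lesssim\ \Delta_H/\delta_t. \tag{16}$$

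Note that $\mu_t(H,U_X)$ is at most the probability of obtaining $X-H$ from $Z-H$ by flipping each item of $S-H$ independently with probability $t$. Each value of $X-H$ comes from at most $2^{d+1}$ sets $X$. Flipping item $i$ changes $y_X$ by $\pm2w_i$. So (14) bounds the sum of $\mu_t(H,U_X)$ over those $X$ for which $y_X$ lies in a given box.

We also need to compare the ellipsoids for different $X$. Define $E$ in the same way as $E_X$, but with $I+\Gamma$ in place of $G$. Then $E_X\subseteq E$, and $E$ does not depend on $X$. We have

$$\det(D^{-2}+G^{-1})=\frac{\det(D^2+G)}{\det D^2\,\det G}.$$

Together with (5) and $D\succeq I$, this gives

$$\mathrm{vol}\,E_X\ \gtrsim\ \mathrm{vol}\,E\ \gtrsim\ \frac{\delta_1\det D}{\sqrt{\det(D^2+\Gamma)}}. \tag{17}$$

*Case 1: $t<\frac14$.* Define $y_Z$ by the same formula as $y_X$. Then $y_Z=y_X-2\sum_{i\in X\oplus Z}\sigma_iw_i$, so (8) implies

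$$(1-2t)\,y_X=y_Z+2\rho(t)z+O(d). \tag{18}$$

By (10), $\Pr[\text{hit}]\lesssim\Delta_H\Pr[\text{(18) holds}]$. By (17), we may compute the last probability with $z$ uniform on $E$, for every $X$. For each fixed $z$, condition (18) confines $y_X$ to a box with sides $O(d)$. The first bound in (14) now gives (16).

*Case 2: $t\ge\frac14$.* Every $X\in\mathcal F$ has $|y_X^j|\le c_j$. By the second bound in (14),

$$\sum_X\mu_t(H,U_X)\lesssim\frac{\det D}{\sqrt{\det(D^2+\Gamma)}}.$$

Multiply this by the second bound in (10) and use (17). The result is $\lesssim\Delta_H/\delta_1\le\Delta_H/\delta_t$, which proves (16).

Finally, sum (15) over $X$ and $H$. By (16), and (9) with $\pi_i=t$, the total is at most

$$n^{O(s)}\,\delta_t^{-2}\sum_H\Delta_H^2\,t^{|H\cap S|}\le n^{O(s)}.$$

Summing over the windows in both halves of the path completes the proof of Theorem 5.1. $\square$

## 6 A good flow

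**Lemma 6.1** *Let $2\le B\le d$ and $n\ge d^d$. Every instance with $d$ constraints and weights in $[1,B]$ admits a flow with $\mathcal C(f)\le n^{O(s)}$.*

**Proof:** Adjacent states send their flow along the edge between them, which adds at most $2$ to any edge. For other distinct $X,Y\in\Omega$, put $K=X\cap Y$ and $S=X\oplus Y$. Take the random path of Theorem 5.1 from $X-K$ to $Y-K$.

Round each of its breakpoints by Lemma 4.3(i). A rounded breakpoint lies in every face that contains the original one. So Lemma 4.3(ii) joins consecutive rounded breakpoints inside the designated faces. We obtain a walk along edges of the cube whose vertices all lie in designated faces and are $r$-feasible, for an integer $r=O(s)$.

Map each vertex $Z$ of this walk to $K\cup(Z-R_Z)\in\Omega$, where $R_Z$ is a smallest set of items whose discarding makes $Z$ feasible. The two ends map to $X$ and $Y$. Connect consecutive images by deleting items down to their intersection and then adding items. This stays in $\Omega$, since $\Omega$ is closed under taking subsets. Erase loops, and route the unit of flow according to the law of the resulting path.

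Fix a state $W\in\Omega$. If the path from $X$ to $Y$ visits $W$, then some $r$-feasible split $Z$ in one of its designated faces has

$$|(K\cup Z)\oplus W|\le2r+1.$$

We count the triples $(K,S,Z)$ with $Z$ an $r$-feasible split satisfying this inequality. A triple is determined by the two sets $K\cup Z$ and $K\cup(S-Z)$. The first is within distance $2r+1$ of $W$, and the second is within distance $r$ of $\Omega$. So there are at most $(n+1)^{3r+1}|\Omega|$ triples.

By Theorem 5.1(ii), each triple accounts for at most $n^{O(s)}$ units of flow. The flow through $W$, and hence along any edge at $W$, is at most $n^{O(s)}|\Omega|$. $\square$

Combining this flow with the examples of section 3 gives our main result.

**Theorem 6.2** *There are absolute constants $c,C>0$ and $n_0$ such that, for $2\le B\le d$ and $n\ge\max\{n_0,d^d\}$,*

$$n^{c\sqrt{Bd}}\ \le\ T(n,d,B)\ \le\ n^{C\sqrt{Bd}}.$$

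**Proof:** The upper bound follows from Lemmas 6.1 and 2.2; an instance with fewer than $d$ constraints can be padded by repeating one. For the lower bound, $n\ge d^d$ implies $B\le d\le\sqrt n$ and $d\le B\ln^2n$, so the first case of Theorem 3.3 applies. $\square$

**Remark:** The hypothesis $n\ge d^d$ enters the upper bound only to absorb factors $d^{O(d)}$ in section 5. We leave open whether Theorem 3.3 is sharp for larger $d$. In particular, we do not know whether $T(n,n,2)=\exp(O(\log^3n))$.

## Appendix

### A.1 Appendix for section 4

The first lemma is a standard form of the partial colouring method [1, 16]. We include the short proof.

**Lemma A.1.1** *Let $1\le k\le2d$, and let $\alpha^j\in\mathbf R^k$ be at most $2d$ vectors. There is $\chi\in\{-1,0,1\}^k$ with at least $k/4$ non-zero entries such that $|\alpha^j\cdot\chi|\le\lambda\|\alpha^j\|_2$ for all $j$. Here $\lambda=C\sqrt{\ln(4d/k)}$ and $C$ is an absolute constant.*

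**Proof:** We may ignore zero vectors. Take $\varepsilon$ uniform in $\{\pm1\}^k$, and let $Y_j$ be the integer nearest to $\alpha^j\cdot\varepsilon/(\lambda\|\alpha^j\|_2)$. Hoeffding's inequality gives

$$\Pr[|Y_j|\ge i]\le2\exp\big(-\lambda^2(2i-1)^2/8\big)\qquad(i\ge1).$$

For large $C$, the entropy of $Y_j$ is therefore at most $e^{-\lambda^2/16}\le k/(20d)$ bits. The vector $(Y_j)_j$ has entropy at most $k/10$, so it is constant on some set of at least $2^{0.9k}$ sign vectors.

A Hamming ball of radius $k/4$ has at most $2^{0.82k}$ points. So two vectors $\varepsilon,\varepsilon'$ in this set differ in more than $k/4$ places. Take $\chi=(\varepsilon-\varepsilon')/2$. $\square$

**Lemma A.1.2** *Let $|F|=k$, $\;0<\theta\le1$ and $h\ge1$. Given at most $2d$ vectors $\alpha^j\in[0,1]^F$, there is $R\subseteq F$ with $|R|\le4\theta k+12de^{-h/16}$ and $\alpha^j(R)\ge\theta\alpha^j(F)-h$ for all $j$.*

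**Proof:** If $\theta\ge\frac14$, take $R=F$. Otherwise sample each item independently with probability $4\theta$.

Consider a vector $\alpha=\alpha^j$ with $y=\theta\alpha(F)>h$; the other vectors need no attention. Let $r$ be the least number such that the $r$ largest entries of $\alpha$ sum to at least $y$. Then $r>h$, and these entries sum to less than $y+1\le2y\le\frac12\alpha(F)$.

The remaining entries are each at most $2y/r$, and their sampled total has mean at least $2y$. By the Chernoff bound, that total is below $y$ with probability at most $e^{-r/8}$. In that event, add the items with the $r$ largest entries to the sample.

The expected number of items added for this vector is at most $re^{-r/8}\le6e^{-h/16}$. So some outcome has the required size. $\square$

### A.2 Appendix for section 5

We keep the notation of section 5. Let $W$ be the $d\times J$ matrix with column $w_i$ for $i\in S$ and column $e_j$ for the $j$th dummy. For a $(d+1)$-set $H\subseteq J$, define

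$$\Delta_H=\max\big\{|\det W_{H'}|:\ H'\subseteq H\cup V,\ \ |H'|=d,\ \ |H'-H|\le1\big\}.$$

**Lemma A.2.1** *We have $|\det M_H|\le\mathrm{vol}(PM_H[0,1]^H)\lesssim\Delta_H$, and inequality (9) holds.*

**Proof:** The volume of the zonotope is $\sum_{i\in H}|\det(PM_{H-i})|$. Replacing the last $d$ rows of $M_H$ by $PM_H$ is a row operation that preserves the determinant. Expanding along the first row, whose entries are $0$ or $1$, gives the first inequality.

The columns of $PM$ are $\sigma_iw_i-\varphi$ for $i\in S$ and $2e_j$ for the dummies, where $\varphi=y_X/m+\omega$ has $\|\varphi\|_1=O(d)$. Expand a $d\times d$ minor by multilinearity. Terms containing $\varphi$ twice vanish. In the terms containing it once, expand $\varphi$ in the standard basis. This bounds the minor by $2^d(1+d\|\varphi\|_1)\Delta_H$, which gives the second inequality.

For (9), assign to each $H$ a set $H'$ attaining the maximum. Each $H'$ is assigned to at most $(n+d)^3$ sets $H$. Since $H'\cap S\subseteq H\cap S$ and $\pi_i\le1$, the left side of (9) is at most

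$$(n+d)^3\sum_{H'}(\det W_{H'})^2\prod_{i\in H'\cap S}\pi_i .$$

By the Cauchy–Binet formula, the last sum equals $\det(I+\sum_{i\in S}\pi_iw_iw_i^T)$. $\square$

**Lemma A.2.2** *Let $\frac1{2m}\le t\le\frac12$.*

*(i) If $|\xi|\le\frac1{12}$, then $t|\xi\eta|\le\frac12\Lambda_t(\eta)+3t\xi^2$ for all real $\eta$.*

*(ii) Inequalities (12) and (13) hold.*

**Proof:** Put $p(\eta)=te^\eta/(1-t+te^\eta)$, so that $p_i=p(\eta_i)$ for $i\in S$. Then $\Lambda_t'=p-t$ and $\Lambda_t''=p(1-p)\ge\frac t2e^{-|\eta|}$. Integrating twice from $0$ gives

$$\Lambda_t(\eta)\ge\tfrac t2\big(|\eta|-1+e^{-|\eta|}\big)\ge\tfrac t6\min\{\eta^2,|\eta|\}. \tag{19}$$

Part (i) follows, using $|\xi\eta|\le\eta^2/12+3\xi^2$ when $|\eta|\le1$ and $|\xi\eta|\le|\eta|/12$ otherwise.

The function $\ln p$ is $1$-Lipschitz and $\Lambda_t\ge0$. Hence

$$\Lambda_t(\eta)\ge\Lambda_t(\eta)-\Lambda_t(\eta-1)\ge p(\eta)/e-t,$$

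which gives (12).

For (13), write $\eta_i=\eta_0+\lambda\cdot v_i$ for $i\in S$, where $\eta_0$ is a translate of $h_0$. Define a norm $N$ of $(\eta_0,\lambda)$ by

$$N^2=t\sum_{i\in S}\eta_i^2+\|\lambda\|_2^2=tm\,\eta_0^2+\lambda^T(I+t\Gamma_X)\lambda .$$

Since $tm\ge\frac12$ and $d\ge2$, we have $|\eta_i|\le3\sqrt d\,N$. So (19) gives $\Psi\ge N^2/6$ whenever $N\le1/(3\sqrt d)$. As $\Psi$ is convex and vanishes at the origin, $\Psi\ge N/(18\sqrt d)-1$ everywhere.

Also $(1+\Psi)^{d+1}\le d^{O(d)}e^{\Psi/8}$. A linear change of variables now bounds the integral in (13) by

$$\frac{d^{O(d)}}{\sqrt{tm\,\det(I+t\Gamma_X)}},$$

and (5) completes the proof. $\square$

The last lemma follows by Esseen's Fourier method [7]. Applying it with $R=O(d)$, and with the diagonal matrices $I$ and $D$, gives the two bounds in (14).

**Lemma A.2.3** *Let $f_i\in[-1,1]^d$, and let $\varepsilon_i$ be independent Bernoulli($t$) variables with $t\le\frac12$. Let $D=\mathrm{diag}(c_j)$ with all $c_j\ge1$, and let $R\ge d$. For every $y\in\mathbf R^d$,*

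$$\Pr\Big[\big|\textstyle\sum_i\varepsilon_if_i^j-y^j\big|\le Rc_j\text{ for all }j\Big]\ \le\ \dfrac{(O(R))^d\det D}{\sqrt{\det(D^2+t\sum_if_if_i^T)}}.$$

**Proof:** Put $\tilde f_i=(RD)^{-1}f_i$, so that $\|\tilde f_i\|_1\le1$. The function

$$\prod_j\Big(\frac{\sin(x_j/2)}{x_j/2}\Big)^2$$

is non-negative and is at least $0.9^d$ on $[-1,1]^d$. It is the Fourier transform of a probability density that is supported on $[-1,1]^d$ and bounded by $1$. So the probability in question is at most

$$0.9^{-d}\int_{[-1,1]^d}\prod_i\big|1-t+te^{\mathrm i\,\theta\cdot\tilde f_i}\big|\,d\theta .$$

For $|x|\le1$ we have $|1-t+te^{\mathrm ix}|\le e^{-tx^2/5}$. Since $\|\theta\|_2^2\le d$ on the cube, the integrand is at most

$$e^{d/5}\exp\Big(-\tfrac15\,\theta^T\big(I+t\textstyle\sum_i\tilde f_i\tilde f_i^T\big)\theta\Big).$$

Integrating over all of $\mathbf R^d$ gives

$$\frac{O(1)^d\det(RD)}{\sqrt{\det(R^2D^2+t\sum_if_if_i^T)}},$$

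which implies the stated bound because $R\ge1$. $\square$
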